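\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{One Variance Bound Suffices:\\ A Short Analysis of $p$-Mean Portfolios for\\ Multi-objective Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a reinforcement learning policy serves several stakeholders, their rewards are often combined by a generalized $p$-mean, and the best policy depends on $p$. \citet{kim25} gave an algorithm that finds a small portfolio containing an $\alpha$-approximate policy for every $p\le 1$, using few calls to an optimization oracle. We prove their theorem, for the unchanged algorithm, from one elementary lemma and a loop invariant. We write the logarithm of a $p$-mean as an average of derivatives of a log-moment-generating function. The standard variance bound behind Hoeffding's lemma then gives monotonicity and a slope bound together, for both signs of $p$. The resulting constants are explicit, and the dependence of each line search on the condition number $\kappa$ of the rewards improves from $\ln\kappa$ to $\ln\ln\kappa$.
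\end{abstract}

\section{Introduction}

This paper concerns reinforcement learning (RL) with $N$ stakeholders, each of whom scores a policy by a separate reward function. The generalized $p$-means turn these $N$ scores into one. They range from the minimum at $p=-\infty$, through the geometric mean at $p=0$, to the average at $p=1$. A decision-maker who has not settled on $p$ can ask for a \emph{portfolio}: a short list of policies that contains a nearly optimal one for every $p$.

\citet{kim25} construct such portfolios with the algorithm $p$-\textsc{MeanPortfolio}, which sweeps upward through the values of $p$ and chooses each step by bisection. Their main result (Theorem 4.1 there) states that the output is $\alpha$-approximate, and that its size and the number of oracle calls are, respectively,
\begin{equation}\label{eq:original}
O\left(\frac{\ln\kappa}{\ln(1/\alpha)}\right)
\qquad\text{and}\qquad
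\widetilde O\left(\frac{(\ln\kappa)^2\ln\ln N}{\ln(1/\alpha)}\right).
\end{equation}
Here $\kappa$ is the ratio between the upper and lower bounds on the rewards.

Their proof uses the power mean inequality, seven further lemmas and a corollary. Its longest step shows that the logarithm of a $p$-mean has slope at most $\kappa\ln\kappa$ in $p$. That step differentiates the mean directly and must then cancel a factor $1/p$, which takes separate estimates on $[0,1]$, $[-1,0)$ and $(-\infty,-1]$. We use a formula for the mean in which this factor never appears.

\subsection{Summary of Contributions}
We give a self-contained proof of the theorem in about one page (Appendix~\ref{app:proofs}).
\begin{enumerate}
\item A single integral identity replaces both the power mean inequality and the three-case slope estimate. It gives the smaller slope $(\ln\kappa)^2/8$.
\item We state the properties of $p$-means in a multiplicative form that averages and maxima preserve. The two aggregation rules and the optimal value then need no separate arguments.
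\item One invariant, with a clause for each end of the search interval, replaces the three lemmas on the line search.
\end{enumerate}
The argument also avoids two steps of the original proof that do not hold as written (Appendix~\ref{app:comparison}).

\subsection{Example}
Take $N=59$, as in the healthcare experiment of \citet{kim25}, and for illustration let $\alpha=0.9$ and $\kappa=100$. The explicit inequality in their proof allows $20$ bisections per line search, whereas our inequality \eqref{eq:iterations} allows $11$. For $\kappa=10^6$ the two numbers are $35$ and $15$.

\section{Related Work}

\textbf{Portfolios in RL.}
The model, the algorithm and the theorem are due to \citet{kim25}, and theirs is the only earlier proof we know. We keep three of their ideas: the estimate for very negative $p$, counting policies by the geometric growth of the optimal value, and ending the bisection by playing the slack $\sqrt\alpha$ against a slope bound. Later work of \citet{kim26} builds portfolios for language model alignment, with objectives indexed by weight vectors instead of by $p$.

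\medskip\noindent
\textbf{Portfolios in Optimization.}
Small sets of solutions for monotone families of norms go back to \citet{goel06} and \citet{golovin08}. \citet{gupta25} treat minimization over families that interpolate monotonically between the sum and the maximum of $N$ objectives. Their result concerns a different class of objectives and does not give the oracle bound in \eqref{eq:original}.

\medskip\noindent
\textbf{Sensitivity of Power Means.}
Our analytic tool is classical. Reading the second derivative of a log-moment-generating function as a variance is the usual route to the lemma of \citet{hoeffding63}; see \citet[Lemma 2.2]{blm13}. \citet[Theorem 1]{huang25} used it to obtain the same slope bound, with the same constant $1/8$, for weighted power means of two numbers. We claim no novelty for this inequality. Our contribution is the shorter analysis of the portfolio algorithm that it permits.

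\section{Preliminaries}

We recall the setting of \citet{kim25}.

\subsection{Multi-Objective Reinforcement Learning}
Fix a Markov decision process (MDP) with finitely many states and actions, a fixed initial state, horizon $H$, and reward functions $R_1,\dots,R_N$. Let $\Pi$ be a set of feasible policies. A policy $\pi$ generates a random trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, whose return vector $\mathbf G(\tau)$ has entries $G_i(\tau)=\sum_{h=1}^H R_i(s_h,a_h)$.

\begin{assumption}[Bounded Reward]\label{ass:bounded}
All rewards lie in an interval $[L,U]$ with $L>0$. The \emph{condition number} is $\kappa=U/L$.
\end{assumption}

\subsection{Social Welfare Function}
For $\mathbf x\in\mathbb R^N_{>0}$ and real $p\neq0$, the \emph{$p$-mean} is $f(\mathbf x,p)=\big(\frac1N\sum_i x_i^p\big)^{1/p}$. One also sets $f(\mathbf x,0)=(\prod_i x_i)^{1/N}$ and $f(\mathbf x,-\infty)=\min_i x_i$. The two aggregation rules differ in where the expectation is taken:
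\[
v^{(1)}(\pi,p)=\E_{\tau\sim\pi}\big[f(\mathbf G(\tau),p)\big],
\qquad
v^{(2)}(\pi,p)=f\big(\E_{\tau\sim\pi}[\mathbf G(\tau)],p\big).
\]
We fix $\ell\in\{1,2\}$ and write $v=v^{(\ell)}$.

\subsection{Portfolios}
Let $v_*(p)=\max_{\pi\in\Pi}v(\pi,p)$. An \emph{oracle call} at $p$ returns this value and a maximizer $\pi_p$. As in \citet{kim25}, evaluating a policy already in hand is not an oracle call.

\begin{definition}[Portfolio]
Let $\alpha\in(0,1)$. A policy $\pi$ is \emph{$\alpha$-approximate} at $p$ if $v(\pi,p)\ge\alpha\,v_*(p)$. A set $\Pi'\subseteq\Pi$ is an \emph{$\alpha$-approximate portfolio} if it contains such a policy for every $p\in[-\infty,1]$.
\end{definition}

Throughout, we abbreviate
\[
\lambda=\ln\kappa,\qquad \eps=\ln(1/\alpha),\qquad \rho=\frac{\lambda}{\eps}=\frac{\ln\kappa}{\ln(1/\alpha)}.
\]

\section{Portfolio Algorithm}\label{sec:alg}

\subsection{Algorithm $p$-\textsc{MeanPortfolio}}

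Algorithm~\ref{alg:main} is the algorithm of \citet{kim25}, with their subroutine \textsc{LineSearch} written inline. We call a pass through the outer loop a \emph{round}, and a pass through the inner loop a \emph{bisection}. Since $b$ is always $1$ or an earlier midpoint, a round with $J$ bisections makes $J+2$ oracle calls: at $p_t$, at $1$, and at the midpoints. (Calling the oracle afresh at every use would at most double this count.)

\begin{algorithm}[ht]
\caption{$p$-\textsc{MeanPortfolio} \citep{kim25}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $p_0\gets-(\ln N)/\eps$, \ $t\gets0$, \ $\Pi'\gets\emptyset$
\WHILE{$p_t<1$}
  \STATE $\pi\gets\pi_{p_t}$, \ $\Pi'\gets\Pi'\cup\{\pi\}$, \ $a\gets p_t$, \ $b\gets1$
  \WHILE{$v(\pi,a)<\alpha\,v_*(b)$}
    \STATE $q\gets(a+b)/2$
    \STATE \textbf{if} $v(\pi,a)\ge\sqrt\alpha\,v_*(q)$ \textbf{then} $a\gets q$ \textbf{else} $b\gets q$
  \ENDWHILE
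  \STATE $p_{t+1}\gets b$, \ $t\gets t+1$
\ENDWHILE
\STATE \textbf{return} $\Pi'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every MDP satisfying Assumption~\ref{ass:bounded}, every feasible set $\Pi$, either rule $\ell\in\{1,2\}$ and every $\alpha\in(0,1)$, $p$-\textsc{MeanPortfolio} terminates with an $\alpha$-approximate portfolio $\Pi'$. Moreover,
\begin{enumerate}
\item the portfolio has size $|\Pi'|\le 1+2\rho$;
\item the number of oracle calls is at most $(1+2\rho)\,\log_2\!\big(4+2\rho^2\ln(N/\alpha)\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Its outline is as follows.

\medskip\noindent
\textbf{Line search.}
Each outcome of the midpoint test certifies something. Moving $a$ certifies that $\pi$ is $\sqrt\alpha$-approximate up to the new $a$, which gives correctness. Moving $b$ certifies that $v_*$ has grown by a factor $1/\sqrt\alpha$ between $p_t$ and the new $b$, which limits the number of rounds.

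\medskip\noindent
\textbf{Oracle complexity.}
The search continues only while $v_*(b)/v_*(a)>1/\sqrt\alpha$. Since $\ln v_*$ has slope at most $\lambda^2/8$, it has stopped once $\lambda^2(b-a)\le4\eps$.

\subsection{Recovering the Asymptotic Bounds}

If $\rho\le1$, then $v(\pi,p_0)\ge HL\ge\alpha HU\ge\alpha\,v_*(1)$, so the algorithm stops with one policy and two calls. If $\rho>1$, then $|\Pi'|\le3\rho$ and $\ln(N/\alpha)<\ln N+\ln\kappa$. With $\ln_+z=\max\{1,\ln z\}$, the number of calls is therefore
\begin{equation}\label{eq:asymptotic}
O\left(\frac{\ln\kappa}{\ln(1/\alpha)}\Big(\ln_+\ln\kappa+\ln_+\ln N+\ln_+\frac1\eps\Big)\right).
\end{equation}
This gives \eqref{eq:original}, with the product $\ln\kappa\cdot\ln\ln N$ improved to the sum $\ln\ln\kappa+\ln\ln N$. Here the oracle bound in \eqref{eq:original} is read in the usual way: $\kappa,N\ge3$, say, and $\widetilde O$ absorbs a factor logarithmic in $1/\eps$. Appendix~\ref{app:comparison} shows that it would be false without such conventions. Theorem~\ref{thm:main} itself needs none.

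\section{Conclusion}

The guarantees of $p$-\textsc{MeanPortfolio} rest on three properties of $p$-means: they are monotone and bounded, their logarithms are Lipschitz in $p$, and they are nearly constant below $p_0$. Each takes a few lines to check for one return vector and then passes unchanged to policies and to the optimal value. A loop invariant turns them into the full theorem, with a sharper oracle bound.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proofs}

The following lemma contains everything we use about $p$-means and MDPs.

\begin{lemma}\label{lem:main}
Let $\phi$ be $v_*$, or $v(\pi,\cdot)$ for some $\pi\in\Pi$. Then
\begin{enumerate}
\item[(i)] $\phi$ is nondecreasing on $[-\infty,1]$, with values in $[HL,HU]$;
\item[(ii)] $\phi(q)\le e^{\lambda^2(q-p)/8}\,\phi(p)$ whenever $-\infty<p\le q\le1$;
\item[(iii)] $\alpha\,\phi(p_0)\le\phi(-\infty)$.
\end{enumerate}
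\end{lemma}

\begin{proof}
Averages and pointwise maxima of functions satisfying (i)--(iii) again satisfy (i)--(iii). Both $\mathbf G(\tau)$ and its expectation lie in $[HL,HU]^N$. So it suffices to treat $\phi=f(\mathbf x,\cdot)$ for $\mathbf x\in[HL,HU]^N$.

Let $\Lambda(z)=\ln\big(\frac1N\sum_i x_i^z\big)$. Differentiation shows that $\Lambda'(z)$ and $\Lambda''(z)$ are the mean and the variance of $\ln x_i$ when $i$ is drawn with probability proportional to $x_i^z$. Every $\ln x_i$ is within $\lambda/2$ of $\ln(H\sqrt{LU})$, so $0\le\Lambda''\le\lambda^2/4$. For every real $p$,
\begin{equation}\label{eq:identity}
\ln\phi(p)=\int_0^1\Lambda'(sp)\,ds,
\end{equation}
because both sides equal $\Lambda(p)/p$ if $p\neq0$, and $\frac1N\sum_i\ln x_i$ if $p=0$. Hence, for real $p\le q$,
\[
0\le\ln\phi(q)-\ln\phi(p)\le\int_0^1\frac{\lambda^2}{4}\,s(q-p)\,ds=\frac{\lambda^2}{8}(q-p).
\]
Together with $\phi(-\infty)=\min_i x_i\le\phi(p)\le\max_i x_i$, this proves (i) and (ii).

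Part (iii) is trivial if $N=1$. Otherwise $p_0<0$ and $\alpha^{p_0}=N$, so it follows from
\[
(\alpha\,\phi(p_0))^{p_0}=\sum_i x_i^{p_0}\ge\phi(-\infty)^{p_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (i), one comparison certifies a whole interval. For $c\in(0,1)$ and $-\infty\le r\le s\le1$,
\begin{equation}\label{eq:certify}
v(\pi,r)\ge c\,v_*(s)\quad\Longrightarrow\quad\pi\text{ is $c$-approximate throughout }[r,s].
\end{equation}
The round starting at $p_t$, with $\pi=\pi_{p_t}$, keeps $p_t\le a<b\le1$ and maintains the following invariant:
\begin{enumerate}
\item[(A)] $\pi$ is $\sqrt\alpha$-approximate throughout $[p_t,a]$;
\item[(B)] either $b=1$ or $v_*(p_t)<\sqrt\alpha\,v_*(b)$.
\end{enumerate}
Both clauses hold initially. The move $a\gets q$ preserves (A) by \eqref{eq:certify}. The move $b\gets q$ preserves (B), because in that case $v_*(p_t)=v(\pi,p_t)\le v(\pi,a)<\sqrt\alpha\,v_*(q)$.

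\medskip\noindent
\textbf{Termination of a round.}
At the start of the $j$th bisection, (A), the loop condition and (ii) give
\[
\sqrt\alpha\,v_*(a)\le v(\pi,a)<\alpha\,v_*(b)\le\alpha\,e^{\lambda^2(b-a)/8}\,v_*(a),
\]
so $4\eps<\lambda^2(b-a)$. At that moment $b-a\le2^{1-j}(1-p_0)=2^{1-j}\ln(N/\alpha)/\eps$. Therefore
\begin{equation}\label{eq:iterations}
2^{j}<\tfrac12\,\rho^2\ln(N/\alpha),
\end{equation}
and every round ends.

\medskip\noindent
\textbf{Size bound.}
If a round starts at $p_t$, then $p_1,\dots,p_t<1$. Applying (B) at the end of each of the $t$ earlier rounds gives
\[
HL\le v_*(p_0)\le\alpha^{t/2}\,v_*(p_t)\le\alpha^{t/2}HU,
\]
so $t\le2\rho$. The algorithm thus stops after at most $1+2\rho$ rounds, each adding at most one policy.

\medskip\noindent
\textbf{Correctness.}
When a round ends, $\pi_{p_t}$ is $\alpha$-approximate on $[p_t,a]$ by (A), and on $[a,p_{t+1}]$ by the exit condition and \eqref{eq:certify}. The rounds therefore cover $[p_0,1]$. By (iii), $v(\pi_{p_0},-\infty)\ge\alpha\,v_*(p_0)$, so \eqref{eq:certify} covers $[-\infty,p_0]$ as well.

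\medskip\noindent
\textbf{Oracle complexity.}
A round with $J$ bisections makes $J+2$ calls. Either $J=0$ or \eqref{eq:iterations} holds with $j=J$, and in both cases $2^{J+2}\le4+2\rho^2\ln(N/\alpha)$. Taking logarithms and summing over the rounds completes the proof.
\end{proof}

\section{Comparison with the Original Analysis}\label{app:comparison}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Explicit bounds.}
Before passing to asymptotic notation, \citet{kim25} bound the number $j$ of bisections in a round by $2^j\le8\kappa\lambda(\ln N)/\eps^2$. Inequality \eqref{eq:iterations} is stronger for every $\kappa$, every $\alpha$ and every $N\ge2$. Indeed, a bisection occurs only if $\eps<\lambda$. Since $\max\{\lambda,\lambda^2\}\le\kappa$, we then have
\[
\tfrac12\rho^2\ln(N/\alpha)\le\frac{\lambda(\lambda^2+\lambda\ln N)}{2\eps^2}\le\frac{\kappa\lambda(1+\ln N)}{2\eps^2}\le\frac{8\kappa\lambda\ln N}{\eps^2}.
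\]

\medskip\noindent
\textbf{Two steps that we avoid.}
The proof of their Lemma A.5 infers $v_*(p_t)<\alpha\,v_*(b)$ for the final $b$ from the fact that the inner loop was entered. That fact gives the inequality only for the initial value $b=1$. Clause (B) supplies the conclusion that is needed. The proof of their Lemma A.8(2) equates the derivative of $\ln\E f$ with the expected derivative of $\ln f$, although these differ in general. The multiplicative form of Lemma~\ref{lem:main}(ii) requires no such exchange.

\medskip\noindent
\textbf{What $\widetilde O$ must hide.}
A single instance explains the conventions stated after \eqref{eq:asymptotic}.

\begin{proposition}
Consider the MDP with one state, one action, $H=1$, $N=4$ and reward vector $(1,1,\kappa,\kappa)$, where $\kappa>1$. With calls counted as in Section~\ref{sec:alg}, Algorithm~\ref{alg:main} makes
\begin{enumerate}
\item at least $\rho/2$ calls;
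\item $\Omega(\eps^{-1}\ln(1/\eps))$ calls as $\eps\to0$ with $\kappa$ fixed.
\end{enumerate}
\end{proposition}

Taking $\eps=\lambda^2\to0$ in Part 1 gives at least $1/(2\sqrt\eps)$ calls while $(\ln\kappa)^2/\eps=1$. So the oracle bound in \eqref{eq:original} presumes that $\kappa$ stays away from $1$. Part 2 shows that the term $\ln(1/\eps)$ in \eqref{eq:asymptotic} is a real cost of the algorithm.

\begin{proof}
There is only one policy $\pi$, so put $g=\ln v_*=\ln v(\pi,\cdot)$. Each move of $a$ raises $g(a)$ by at most $\eps/2$, and $g(b)-g(a)\le\eps$ at exit. A round with $J$ bisections therefore satisfies
\begin{equation}\label{eq:rise}
g(p_{t+1})-g(p_t)\le(J+1)\eps.
\end{equation}

\textbf{Part 1.} Lemma~\ref{lem:main} gives $g(p_0)\le\eps$ and $g(1)\ge g(0)=\lambda/2$. Summing \eqref{eq:rise} over the rounds shows that the number of calls is at least $1+(\lambda/2-\eps)/\eps=\rho/2$.

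\textbf{Part 2.} Here $\Lambda''>0$, so \eqref{eq:identity} gives $g'\ge c$ on $[-1,1]$ for some $c=c(\kappa)>0$. By \eqref{eq:iterations}, the right side of \eqref{eq:rise} tends to $0$ with $\eps$, uniformly over the rounds. For small $\eps$ we have $p_0<-1$ and no round jumps over $[-1,-\frac12]$, so some round starts in that interval.

Consider any round with $p_t\in[-1,0]$. At exit, $c\,2^{-J}\le c(b-a)\le\eps$, so $J\ge\log_2(c/\eps)$. If $a$ never moves, the same inequality gives $p_{t+1}-p_t\le\eps/c$. If it does move, its first move requires $c(b-p_t)/2\le\eps/2$, and the same bound follows because $b$ never increases. Hence at least $c/(2\eps)$ rounds start in $[-1,0]$, and each makes at least $\log_2(c/\eps)$ calls.
\end{proof}

\end{document}
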